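# Topological Coresets for Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the topology of a kernel density estimate can be recovered from quadratically fewer points than its values. Every finite set $P\subset\mathbb R^d$ has a subset of $O(\varepsilon^{-1}\log^6(1/\varepsilon))$ points whose kernel density estimate is within $\varepsilon$ of that of $P$ after a diffeomorphism of $\mathbb R^d$. In particular, all persistence diagrams are preserved to within $\varepsilon$. The size does not depend on $d$. One subset serves, at every bandwidth, every radial kernel that is positive definite in all dimensions. Earlier coresets preserve topology by way of $L_\infty$ error, which requires $\Omega(1/\varepsilon^2)$ points in high dimension. For a single Gaussian kernel we reduce the size to $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})$, while $\Omega(1/\varepsilon)$ points are necessary. Finally, we prove that the distance to a measure has no such coresets: its persistence diagram can require $\varepsilon^{-2+o(1)}$ points.

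## 1 Introduction

The shape of a noisy point cloud is usually read from the level sets of a function built from the cloud. Two standard choices are the distance to a measure [6] and the kernel density estimate. Phillips, Wang and Zheng [18] showed that the second supports the same reconstruction theorems as the first. They also argued that it scales well, since the cloud can be replaced by a small subset, a *coreset*, with nearly the same persistence diagram.

Their argument approximates the density estimate at every point and then applies the stability theorem. In high dimension this route is now known to gain nothing over a random sample of size $1/\varepsilon^2$ [17]. This leaves two questions. How many points does geometric inference from a kernel density estimate really need? And does it need fewer than inference from the distance to a measure?

We answer both. Up to logarithmic factors the number is $1/\varepsilon$, in every dimension, while for the distance to a measure it can be nearly $1/\varepsilon^2$.

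### 1.1 Kernels and the Kernel Distance

Let $K_\beta(p,x)=\exp(-\beta\|p-x\|^2/2)$ be the Gaussian kernel with bandwidth $\sigma=\beta^{-1/2}$. We work with the class $\mathcal K$ of all kernels
$$K(p,x)=\int K_\beta(p,x)\,d\pi(\beta),\qquad \pi\text{ a probability measure on }(0,\infty).$$
By Schoenberg's theorem [19], these are the continuous radial kernels that are positive definite in every dimension, vanish at infinity, and have $K(x,x)=1$. They include the Gaussian, Laplace, Matérn and Cauchy kernels at all bandwidths. (The Gaussian in [18] carries a factor $\sigma^2$, which only rescales the errors.)

Point sets are finite multisets. We write
$$\mathrm{KDE}_P(x)=\frac1{|P|}\sum_{p\in P}K(p,x),\qquad \kappa(P,Q)=\frac1{|Q|}\sum_{q\in Q}\mathrm{KDE}_P(q).$$
The *kernel distance* is the metric $D_K(P,Q)=\sqrt{\kappa(P,P)+\kappa(Q,Q)-2\kappa(P,Q)}$. It defines the function $d^K_P(x)=D_K(P,\{x\})$, which satisfies
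$$(d_P^K)^2=\kappa(P,P)+1-2\,\mathrm{KDE}_P .$$

Persistence diagrams $\mathrm{Dgm}(\cdot)$ are taken over a field. They use superlevel sets for density estimates and sublevel sets for distance functions. We write $d_B$ for the bottleneck distance, maximized over all degrees, and use its stability under interleavings [7] freely.

### 1.2 Coresets for Geometric Inference: A Review

A subset $Q\subset P$ is an *$L_\infty$ $\varepsilon$-coreset* if $\|\mathrm{KDE}_P-\mathrm{KDE}_Q\|_\infty\le\varepsilon$. A random sample of size $O(1/\varepsilon^2)$ has this property [14]. Smaller coresets are built by repeatedly halving $P$ along a coloring of low discrepancy [8, 16]. The limits of this approach are known.

**Theorem 1.1** ($L_\infty$ coresets [17]). *For the Gaussian and Laplace kernels on $\mathbb R^d$, there are $L_\infty$ $\varepsilon$-coresets of size $O(\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)})$. Some point sets require size $\Omega(\min\{\sqrt d/\varepsilon,\,1/\varepsilon^2\})$.*

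The logarithm has been removed or reduced in special cases [21, 4], and kernel thinning [10] gives practical halving algorithms. None of this can pass the lower bound. Other work on the topology or the modes of high-dimensional density estimates reduces the dimension [2, 13] or approximates superlevel sets by alpha shapes [5]. We know of no earlier dimension-free bound below $O(1/\varepsilon^2)$ for subsets that preserve the persistence diagram.

**Distance to a measure.** With mass parameter $1/2$, the distance to the empirical measure of $P$ [6] is given by
$$d_P^{\rm CCM}(x)^2=\min\Big\{\sum_{p\in P} w_p\|x-p\|^2:\ \sum_p w_p=1,\ \ 0\le w_p\le 2/|P|\Big\}.$$

### 1.3 Our Results

We call $Q\subset P$ a *topological $\varepsilon$-coreset* for $K$ if there is a compactly supported diffeomorphism $h$ of $\mathbb R^d$, isotopic to the identity, with
$$\|\mathrm{KDE}_Q\circ h-\mathrm{KDE}_P\|_\infty\le\varepsilon .$$
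This is closeness in the natural pseudodistance [9]. It implies that the diagrams are within $\varepsilon$, and it also preserves how the superlevel sets are embedded. Throughout, $0<\varepsilon\le 1/10$.

**Theorem 1.2** (All kernels and bandwidths). *Every $P\subset\mathbb R^d$ has a subset $Q$ of size $O(\varepsilon^{-1}\log^6(1/\varepsilon))$ with the following properties, for all $K\in\mathcal K$ at once.*

- **(T1)** [Topology] *$Q$ is a topological $\varepsilon$-coreset for $K$.*
- **(T2)** [Kernel distance] *$|\kappa(P,P)-\kappa(Q,Q)|\le\varepsilon$ and $D_K(P,Q)\le\sqrt\varepsilon$.*
- **(T3)** [Geometry] *For the Gaussian kernel with bandwidth $\sigma$, the diffeomorphism $h_\sigma$ depends smoothly on $\sigma$. Whenever $\mathrm{KDE}_P(x)\ge2\varepsilon$, it satisfies $\|h_\sigma(x)-x\|\le\sigma\sqrt{\varepsilon/\mathrm{KDE}_P(x)}$.*

*A randomized algorithm finds such a $Q$ with probability $1-\varepsilon$, using $O(|P|)+d\cdot\mathrm{poly}(1/\varepsilon)$ arithmetic operations and evaluations of elementary functions.*

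**Theorem 1.3** (One Gaussian kernel). *For a Gaussian kernel of fixed bandwidth, every $P\subset\mathbb R^d$ has a topological $\varepsilon$-coreset of size $O\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)$.*

The constants are absolute, the coresets are unweighted, and nothing is assumed about $P$. Both bounds are optimal up to the logarithmic factor (Lemma 7.1). The distance to a measure behaves differently, even on data of bounded diameter.

**Theorem 1.4** (Separation). *For every $\eta>0$ and all sufficiently small $\varepsilon$, there is a set $P$ of unit vectors in some $\mathbb R^d$ with the following property. Every $Q\subset P$ with $d_B\big(\mathrm{Dgm}((d_P^{\rm CCM})^2),\mathrm{Dgm}((d_Q^{\rm CCM})^2)\big)\le\varepsilon$ has at least $\varepsilon^{-2+\eta}$ points.*

The upper bounds rest on the following idea. Errors in value away from critical points can be absorbed by a diffeomorphism (Section 2). Passing to $m$ points changes the gradient by about $1/\sqrt m$, so the new critical points lie where the old gradient is about that small. We show that this region is covered by only quasi-polynomially many balls of radius about $1/\sqrt m$, in any dimension (Section 3). A coloring can be made accurate at all of their centers. Within one ball, the error in value then changes by only about $(1/\sqrt m)^2=1/m$ (Section 4).

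## 2 Only Critical Points Matter

We first set up one halving step. Let $P$ be the current set and $n=|P|$. We assume that $n$ exceeds a large absolute constant, and put
$$L=\log n,\qquad R=4\sqrt L.$$
The letter $C$ denotes absolute constants. Until Section 4.3 we assume that $\pi$ has compact support in $(0,\infty)$, so that $K$ is smooth.

For a coloring $\chi\in\{\pm1\}^P$ define
$$F(x)=\sum_pK(p,x),\qquad G(x)=\sum_p\chi_pK(p,x),\qquad F_t=F+tG\quad(0\le t\le1).$$
We write $F^\beta$ and $G^\beta$ for the first two sums when $K=K_\beta$. Let $P^+=\{p:\chi_p=1\}$. Then $F_1=(n+\sum_p\chi_p)\,\mathrm{KDE}_{P^+}$, so
$$\mathrm{KDE}_P=F_0/n,\qquad\|\mathrm{KDE}_{P^+}-F_1/n\|_\infty\le\Big|\sum_p\chi_p\Big|\Big/n. \tag{1}$$

We compare $F_0$ with $F_1$ by an approximate form of Moser's deformation argument [15].

**Lemma 2.1** (Deformation). *Let $f,g$ be smooth on $\mathbb R^d$, with $g\to0$ at infinity, and let $f_t=f+tg$. Let $\Delta>0$, and suppose that $|g(x)|\le\Delta$ whenever $\nabla f_t(x)=0$ for some $t\in[0,1]$. Then there is a compactly supported smooth isotopy $h_t$, with $h_0$ the identity, such that $\|f_t\circ h_t-f\|_\infty\le3\Delta$ for all $t\in[0,1]$. Its velocity field vanishes where $|g|\le2\Delta$, and has norm at most $|g|/\|\nabla f_t\|$ elsewhere.*

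*Proof.* Take a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $[-2\Delta,2\Delta]$ and $1$ outside $(-3\Delta,3\Delta)$. Let
$$X_t=-\,\omega(g)\,g\,\frac{\nabla f_t}{\|\nabla f_t\|^2},$$
read as zero where $|g|\le 2\Delta$. This field is smooth because $\nabla f_t\ne0$ where $|g|>\Delta$. It is compactly supported because $g$ vanishes at infinity. Its flow $h_t$ satisfies
$$\frac{d}{dt}f_t(h_t(x))=\big((1-\omega(g))\,g\big)(h_t(x)),$$
which is at most $3\Delta$ in absolute value. ∎

So it suffices to bound $|G|$ at the critical points of the functions $F_t$. The difficulty is that these points depend on $\chi$.

## 3 Near-Critical Points Have Small Covers

Let $\psi(s)=\int\beta e^{-\beta s/2}\,d\pi(\beta)$, and define
$$W(x)=\sum_p\psi(\|p-x\|^2)=\int\beta F^\beta(x)\,d\pi(\beta).$$
Then $\nabla F(x)=\sum_p\psi(\|p-x\|^2)(p-x)$, so $\nabla F/W$ is the mean-shift step at $x$. The main result of this section does not involve the coloring.

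**Theorem 3.1** (Anchors). *There is a set $Y\supset P$ with $\log|Y|=O(L^4)$, depending only on $P$, such that for every $\pi$ and every $x\in\mathbb R^d$,*
$$\mathrm{dist}(x,Y)\le C\rho(x),\qquad\text{where}\quad\rho(x)=\frac1{\sqrt{W(x)}}+\frac{\|\nabla F(x)\|}{W(x)}.$$

We use three elementary facts. First, since $\beta e^{-\beta s/2}\le1/s$,
$$|\psi(z)|\le1/\operatorname{Re}z\qquad(\operatorname{Re}z>0). \tag{2}$$
Second, $\psi$ and $|\psi'|$ are decreasing, and
$$s|\psi'(s)|\le2L\psi(s)+1/n\qquad(s\ge1). \tag{3}$$
Indeed, $s|\psi'(s)|=\int\beta ue^{-u}d\pi$ with $u=\beta s/2$. The part with $u\le2L$ is at most $2L\psi(s)$. For $u>2L$ the integrand equals $2u^2e^{-u}/s\le1/n$.

Third, if $\varphi$ is holomorphic and bounded by $M$ on $\{\operatorname{Re}z>a/2\}$, then Cauchy's estimates give
$$\varphi(3a/2+a\zeta)=\sum_{j\ge0}c_j\zeta^j,\qquad|c_j|\le M. \tag{4}$$
Hence the first $J$ terms approximate $\varphi$ on $[a,2a]$ to within $M2^{1-J}$.

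### 3.1 A Doubling Property

For $\gamma>0$, let
$$N(\pi,\gamma)=\{x:\ \mathrm{dist}(x,P)\ge1,\ \ 1/4\le W(x)\le2,\ \ \|\nabla F(x)\|\le\gamma\}.$$

**Lemma 3.1.** *Let $N=N(\pi,\gamma)$, $y\in N$ and $r\ge64\gamma$. Then $N\cap B(y,r)$ is covered by $\exp(O(L^3))$ balls of radius $r/2$ centered in $N$.*

*Proof.* Take $x\in N\cap B(y,r)$, and put $a_p=\|p-x\|$ and $b_p=\|p-y\|$. The formulas for $W$ and $\nabla F$ give
$$W(x)(x-y)=\sum_p\big(\psi(a_p^2)-\psi(b_p^2)\big)(p-y)+\nabla F(y)-\nabla F(x). \tag{5}$$
With $s=\min(a_p,b_p)^2$, we claim that
$$b_p\,|\psi(a_p^2)-\psi(b_p^2)|\le12rL\psi(s)+6r/n.$$
If $\sqrt s\le r$, then $b_p\le2r$ and the claim is clear. Otherwise $b_p\le2\sqrt s$ and $|a_p^2-b_p^2|\le3r\sqrt s$. The left side is then at most $6rs|\psi'(s)|$, and (3) applies.

The sum of these bounds over $p$ is at most $12rL(W(x)+W(y))+6r\le54rL$. By (5), the vector $x-y$ is therefore within $8\gamma\le r/8$ of the convex hull of the $2n$ vectors
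$$\pm216\,rL\,(p-y)/\|p-y\|,$$
which do not depend on $x$.

By Maurey's lemma [22], each point in the convex hull of vectors of norm at most $M$ is within $M/\sqrt k$ of an average of $k$ of them. Some $k=O(L^2)$ makes this error at most $r/8$. So $(2n)^k$ balls of radius $r/4$ cover $N\cap B(y,r)$. Moving their centers into $N$ at most doubles the radius. ∎

### 3.2 Construction of the Anchors

*Proof of Theorem 3.1.* Fix $\pi$ and $x$. Let $\lambda$ be the integer power of $2$ with $W(x)\le\lambda<2W(x)$. Multiply all lengths by $\sqrt\lambda$ and divide $\beta$ by $\lambda$. The quantity $\rho=\rho(x)$ scales as a length, and now
$$1/2<W(x)\le1,\qquad\rho\ge1,\qquad\|\nabla F(x)\|\le\rho.$$
Let $o\in P$ be nearest to $x$. By (2), $\|x-o\|\le\sqrt{2n}$. If $\|x-o\|\le12\rho$, then $o$ serves as the anchor. So assume $\|x-o\|>12\rho$; in particular $\rho\le\sqrt n$.

*Few scales occur.* We claim that some $p$ has $1<\|p-o\|\le n^3$. By (2), the points with $\|p-o\|>n^3$ contribute at most $1/n$ to each of $W(x)$ and $\|\nabla F(x)\|$. If all other points were within $1$ of $o$, then $\nabla F(x)$ would be within $2$ of $W_0(o-x)$ for some $W_0\ge1/4$. This would give $\|x-o\|\le4(\rho+2)\le12\rho$, a contradiction. Thus, in the original units, $\lambda^{-1/2}$ is within a factor $n^3$ of a distance between two points of $P$. This leaves $O(n^2L)$ values of $\lambda$.

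*Few kernels matter.* Cover $[1,n^4]$ by $O(L)$ intervals $[a,2a]$ with $a\ge1$. By (2) and (4), on each of them $\psi$ is determined to within $n^{-4}$ by $O(L)$ coefficients, each given to $O(L)$ bits. So there is a fixed set $\Pi$ of $\exp(O(L^3))$ measures such that every $\pi$ has some $\hat\pi\in\Pi$ with $|\psi-\hat\psi|\le n^{-4}$ on $[1,n^4]$. Together with (2), this gives
$$\sqrt s\,|\psi(s)-\hat\psi(s)|\le n^{-2}\qquad\text{for all }s\ge1.$$
Replacing $\pi$ by $\hat\pi$ therefore changes $W(x)$ and $\nabla F(x)$ by at most $1/n$. Hence $x\in N(\hat\pi,\gamma)$ for the integer $\gamma=\lceil\rho\rceil+1\le\min(3\rho,n)$.

*Covering.* By (2), the set $N(\hat\pi,\gamma)$ lies within $2\sqrt n$ of $P$. So it is covered by $n$ balls of radius $4\sqrt n$ centered in it. After $O(L)$ applications of Lemma 3.1, it is covered by $\exp(O(L^4))$ balls of radius $64\gamma$. Let $Y$ consist of $P$ and the centers of these balls, in the original units, over all choices of $(\lambda,\hat\pi,\gamma)$. ∎

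## 4 Coresets for All Kernels and Bandwidths

We need a coloring that behaves like independent signs everywhere and is very well balanced on $Y$. Following [17, 4], we obtain it from the Gram–Schmidt walk. The device of appending coordinate vectors to its input is taken from [12].

**Theorem 4.1** (Gram–Schmidt walk [1]). *Given vectors $u_1,\dots,u_n$ of norm at most $1$ in a Euclidean space, a randomized polynomial-time algorithm outputs $\chi\in\{\pm1\}^n$ such that $\mathbb E\exp\langle z,\sum_i\chi_iu_i\rangle\le\exp(C\|z\|^2)$ for every $z$.*

### 4.1 Two Properties of the Coloring

**Lemma 4.1** (Local fluctuations). *Suppose that $\mathbb E e^{\langle\chi,v\rangle}\le e^{C\|v\|^2}$ for all $v\in\mathbb R^P$. Then with probability at least $1-1/n$, for all $\beta>0$ and all $x$,*
$$|G^\beta(x)|+\beta^{-1/2}\|\nabla G^\beta(x)\|\le\Gamma\sqrt{1+F^\beta(x)},\qquad\Gamma=O(L^{5/2}).$$

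*Proof.* The left side is the supremum of $\langle\chi,v\rangle$ over $|c|\le1$ and $\|\theta\|\le1$, where
$$v_p=k_p\ell_p,\qquad k_p=K_\beta(p,x),\qquad\ell_p=c+\sqrt\beta\,\langle\theta,p-x\rangle.$$
Since $|\ell_p|\le1+\sqrt\beta\|p-x\|$, we have $k_p(1+|\ell_p|)^2\le C$. Also $|v_p|\le1/n$ when $\sqrt\beta\|p-x\|\ge R$. So we may assume that some $o\in P$ has $\sqrt\beta\|o-x\|\le R$.

Let $b$ be the power of $2$ with $b\le\beta<2b$. Put $a_p=\sqrt b\,(p-o)$ and $S=\{p:\|a_p\|\le2R\}$. We set $v_p=0$ outside $S$, which changes $\langle\chi,v\rangle$ by at most $1$. On $S$ we can write
$$\log k_p=c_1+c_2\|a_p\|^2+\langle w,a_p\rangle,\qquad\ell_p=c_3+\langle w',a_p\rangle,$$
with $|c_i|\le R^2$ and $\|w\|,\|w'\|\le2R$.

For $1/n\le\eta\le1$, we split the parameters $(\beta,x,c,\theta)$ into $\exp(O(L^3/\eta^2))$ classes. Within a class, $S$ will be fixed, and each $\log k_p$ and $\ell_p$ with $p\in S$ will vary by $O(\eta)$.

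- Round every $a_p$ of norm less than $n^{-2}$ to zero, at a cost of $O(\eta)$. There are then $O(n^2L)$ possibilities for $(S,(a_p)_{p\in S})$. Indeed, for each $o$, only $O(nL)$ values of $b$ leave a nonzero $a_p$ in $S$. For all other values, $S$ is one of at most $n$ intersections of $P$ with a ball around $o$.
- Round each $c_i$ to one of $\mathrm{poly}(n)$ values.
- Round $w$, and likewise $w'$, by the perceptron argument of [23]. Start from $w_0=0$. While some $p\in S$ has $|\langle w-w_0,a_p\rangle|>\eta$, add $\pm\eta a_p/(2R)^2$ to $w_0$, with the sign of that inner product. Each step lowers $\|w-w_0\|^2$ by at least $\eta^2/(2R)^2$. So there are at most $(2R)^4/\eta^2$ steps, and $\exp(O(L^3/\eta^2))$ outcomes.

For $A=2,4,8,\dots$ up to $4n$, let $T_A$ be the set of vectors $v$ arising from parameters with $1+F^\beta(x)\le A$. For these, $\sum_pk_p^2(1+|\ell_p|)^2\le CA$. So they have norm $O(\sqrt A)$, and two of them in the same class are at distance $O(\eta\sqrt A)$.

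We now chain through representatives of the classes at the levels $\eta=2^{-i}\in[1/n,1]$. Each $v\in T_A$ is a sum of $O(L)$ links and a remainder of norm $O(\sqrt A/n)$. A link at level $\eta$ has norm $O(\eta\sqrt A)$ and takes one of $\exp(O(L^3/\eta^2))$ values. By a union bound, with probability at least $1-1/n$, every link for every $A$ has inner product $O(\sqrt{AL^3})$ with $\chi$. The remainder contributes $O(\sqrt{A/n})$. Summing over the levels, with the least admissible $A$, proves the lemma. ∎

**Lemma 4.2** (Balance on the anchors). *A randomized polynomial-time algorithm outputs a coloring $\chi$ that satisfies the hypothesis of Lemma 4.1 and, with probability at least $1-1/n$,*
$$\Big|\sum_p\chi_p\Big|\le CL^{9/2},\qquad|G^\beta(y)|\le CL^{9/2}\quad\text{for all }\beta>0,\ y\in Y.$$

*Proof.* The range of $\beta$ is unbounded, so we first arrange that each point takes part in only a few scales.

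*Scales.* For $j\in\mathbb Z$, let $\mathcal U_j$ be the set of components of the graph joining points of $P$ at distance at most $2R\,2^{-j/2}$. These partitions are nested, so we can order $P$ so that every component is an interval.

Give each component $U$ a representative $o(U)\in U$. For a minimal component choose it arbitrarily. Otherwise inherit it from a largest component properly contained in $U$. Let $o_j(p)$ be the representative of the component of $p$ in $\mathcal U_j$. As $j$ decreases, $o_j(p)$ changes only when that component at least doubles in size, so it takes $O(L)$ values.

Call $j$ *active* for $p$ if $2^{j/2}\|p-o_j(p)\|\ge n^{-2}$. This quantity never exceeds $2Rn$. Thus each representative accounts for $O(L)$ active scales, and $p$ has $O(L^2)$ in all.

*Interpolation.* Let $\beta_{j,1},\dots,\beta_{j,J}$ be the Chebyshev nodes of $[2^j,2^{j+1}]$. Their Lagrange basis polynomials are bounded by $2$ on this interval. For $s\ge0$, the function $\beta\mapsto e^{-\beta s/2}$ is bounded by $1$ on the right half-plane. By (4), its interpolation error is at most $(1+2J)2^{1-J}$. So for some $J=O(L)$, every $\beta\in[2^j,2^{j+1}]$ has coefficients $|c_i|\le2$ with
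$$\Big\|K_\beta-\sum_{i\le J}c_iK_{\beta_{j,i}}\Big\|_\infty\le1/n. \tag{6}$$

*Vectors.* Let $\phi_\beta$ be a feature map, so that $\langle\phi_\beta(p),\phi_\beta(x)\rangle=K_\beta(p,x)$. Its values are unit vectors, and it is $\sqrt\beta$-Lipschitz. Let $u_p$ be the direct sum of three blocks:

1. the coordinate vector $e_p\in\mathbb R^P$;
2. $L^{-1/2}$ times the indicator vector of the dyadic intervals of the order that contain $p$;
3. $L^{-3/2}$ times a vector with one slot for each triple $(j,i,U)$ with $U\in\mathcal U_j$. The slot holds $\phi_{\beta_{j,i}}(p)-\phi_{\beta_{j,i}}(o(U))$ if $p\in U$ and $j$ is active for $p$, and zero otherwise.

Then $\|u_p\|=O(1)$, and the Gram matrix of the $u_p$ is computable in polynomial time. Scale by a constant and apply Theorem 4.1. The first block gives the hypothesis of Lemma 4.1.

Say that $v\in\mathbb R^P$ has *cost* at most $M$ if $v_p=\langle z,u_p\rangle$ for some $z$ with $\|z\|\le M$. In that case $\langle\chi,v\rangle$ is $O(M)$-subgaussian. By the second block, the indicator of any interval has cost $O(L)$. This includes the all-ones vector.

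Fix $y$ and a node $\beta_{j,i}$. All points of $P$ within $R\,2^{-j/2}$ of $y$ lie in one component $U\in\mathcal U_j$. Up to $O(n^{-2})$, the value $K_{\beta_{j,i}}(p,y)$ is the sum of two terms. The first is $K_{\beta_{j,i}}(o(U),y)\mathbf 1_U(p)$. The second is the inner product of $\phi_{\beta_{j,i}}(y)$ with the slot $(j,i,U)$ of $p$. This sum has cost $O(L^{3/2})$. By (6), for every $\beta$, the vector $(K_\beta(p,y))_p$ is within $O(1/n)$ in each coordinate of a vector of cost $O(L^{5/2})$.

For fixed $y$, the coordinates $K_\beta(p,y)\in[0,1]$ are monotone in $\beta$. So $O(n^2)$ values of $\beta$ approximate all others to within $1/n$ in each coordinate. A union bound over $O(n^2|Y|)=\exp(O(L^4))$ vectors finishes the proof. ∎

The algorithm never computes $Y$.

### 4.2 The Error Is Bounded by the Gradient

**Theorem 4.2.** *Suppose the conclusions of Lemmas 4.1 and 4.2 hold. Then for all $\pi$, all $x$ and all $t\in[0,1]$,*
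$$|G(x)|\le\Delta+CL^3\,\frac{\|\nabla F_t(x)\|}{\sqrt{W(x)}},\qquad\Delta=O(L^{11/2}).$$

*Proof.* Functions without an argument are evaluated at $x$. By Cauchy–Schwarz, $\int\sqrt{\beta F^\beta}\,d\pi\le\sqrt W$.

We first show that
$$\|\nabla G\|\le CL^{5/2}\sqrt W. \tag{7}$$
By Lemma 4.1, the scales $\beta\le W$ contribute at most $2\Gamma\sqrt W$. For the other scales, Cauchy–Schwarz gives
$$\|\nabla G^\beta\|\le\sqrt{\beta F^\beta}\,\Big(\sum_p\beta\|p-x\|^2K_\beta(p,x)\Big)^{1/2}\le\sqrt{\beta F^\beta}\,\sqrt{R^2F^\beta+1}.$$
Since $\int_{\beta>W}F^\beta d\pi\le1$, these scales contribute at most $\sqrt W\sqrt{R^2+1}$. This proves (7).

Now let $y\in Y$ be nearest to $x$, at distance $\delta$. We claim that for every $\beta$,
$$|G^\beta|\le CL^{9/2}+CL^3\,\delta\sqrt{\beta F^\beta}. \tag{8}$$
If $\beta\delta^2L>1$, this follows from $|G^\beta|\le\Gamma+\Gamma\sqrt{F^\beta}$.

If $\beta\delta^2L\le1$, let $x'$ lie on the segment from $x$ to $y$. When $\sqrt\beta\|p-x\|\le R$ we have $K_\beta(p,x')\le e^4K_\beta(p,x)$, and otherwise $K_\beta(p,x')\le1/n$. So $F^\beta(x')\le e^4F^\beta+1$. Integrating the gradient bound of Lemma 4.1 along the segment gives
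$$|G^\beta|\le|G^\beta(y)|+C\Gamma\delta\sqrt{\beta(1+F^\beta)}.$$
This implies (8), by Lemma 4.2 and $\delta\sqrt\beta\le1$.

Integrate (8) against $\pi$ and apply Theorem 3.1:
$$|G|\le CL^{9/2}+CL^3\delta\sqrt W\le CL^{9/2}+CL^3\|\nabla F\|/\sqrt W.$$
Finally, $\|\nabla F\|\le\|\nabla F_t\|+CL^{5/2}\sqrt W$ by (7). ∎

### 4.3 Repeated Halving

*Proof of Theorem 1.2.* Let $m=C_1\varepsilon^{-1}\log^6(1/\varepsilon)$, with $C_1$ large. While the current set has size $n>m$, replace it by its positively colored points. There are two kinds of step.

- If $n>m^3$, use independent signs and no deformation. Lemma 4.1 bounds $\|G\|_\infty$ by $\Gamma\sqrt{n+1}$. Letting $\beta\to0$ gives the same bound for $|\sum_p\chi_p|$. By (1), the step has error $\eta_n=O(L^{5/2}/\sqrt n)$.
- If $n\le m^3$, use the coloring of Lemma 4.2. By Theorem 4.2, $|G|\le\Delta$ at every critical point of every $F_t$. By Lemma 2.1 and (1), the step has error $\eta_n=O(L^{11/2}/n)$ after a diffeomorphism.

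The sizes decrease geometrically. So the failure probability is $O(1/m)\le\varepsilon$, and both $\sum\eta_n$ and $(\sum\sqrt{\eta_n})^2$ are $O(m^{-1}\log^{11/2}m)\le\varepsilon/4$. Steps of the first kind do not read any coordinates, which gives the running time.

**(T1).** Composing the diffeomorphisms gives error at most $\varepsilon/4$ for every compactly supported $\pi$. Any other kernel in $\mathcal K$ is within $\varepsilon/4$ of one of these, uniformly. The same diffeomorphism then has error at most $3\varepsilon/4$.

**(T2).** In one step, $\mathrm{KDE}_P$ and $\mathrm{KDE}_{P^+}$ differ by at most $\eta_n$ at each point of $P$, with no deformation. For steps of the second kind this holds because $P\subset Y$. So $\kappa(P,P)$ and $\kappa(P^+,P^+)$ are both within $\eta_n$ of $\kappa(P,P^+)$. They therefore differ by at most $2\eta_n$, and $D_K(P,P^+)\le\sqrt{2\eta_n}$. Now sum over the steps.

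**(T3).** The field in Lemma 2.1 depends smoothly on $\sigma$, and its support is bounded locally uniformly in $\sigma$. So its flow depends smoothly on $\sigma$.

For the Gaussian kernel, $W=F/\sigma^2\ge F_t/(2\sigma^2)$. Where $|G|\ge2\Delta$, Theorem 4.2 bounds the speed by
$$|G|/\|\nabla F_t\|\le C\sigma L^3/\sqrt{F_t}.$$
Suppose the original density estimate has value $r\ge2\varepsilon$ at $x$. Along the whole trajectory of $x$ we have $F_t/n\ge r-\varepsilon\ge r/2$. So the step at size $n$ moves the point by at most $C\sigma L^3/\sqrt{nr}$. The total is $O(\sigma\log^3m/\sqrt{mr})\le\sigma\sqrt{\varepsilon/r}$. ∎

## 5 Smaller Coresets for One Gaussian Kernel

In this section we prove Theorem 1.3. Scale so that $K=K_1$, and put $\Lambda=\sqrt{L\log L}$. We show that one halving step can be made with error $O(\Lambda/n)$.

For each $x$, define the probability vector $q_x(p)=K(p,x)/F(x)$ on $P$. We write $\bar q$ for the mean of a probability vector $q$, so that $\bar q_x=x+\nabla\log F(x)$.

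### 5.1 Covers from Relative Entropy

We replace Maurey's lemma by a bound on Gaussian width in terms of relative entropy. Eldan [11] uses these two quantities together in the study of mean-field approximations.

**Lemma 5.1.** *Let $F(y)\ge1$ and $0<b\le10L$. Every $r$-separated subset of $\{\bar q:\mathrm{KL}(q\|q_y)\le b\}$ has size $\exp(O(bL/r^2))$.*

*Proof.* Take $y=0$, so that $\sum_pq_y(p)e^{\|p\|^2/2}=n/F(y)\le n$. Let $g$ be a standard Gaussian vector and $a=\sqrt{b/(10L)}\le1$. By the Gibbs variational principle, every admissible $q$ satisfies
$$a\langle g,\bar q\rangle\le b+\log\sum_pq_y(p)e^{a\langle g,p\rangle}.$$
By two applications of Jensen's inequality, the right side has expectation at most
$$b+\log\sum_pq_y(p)e^{a^2\|p\|^2/2}\le b+a^2L\le2b.$$
So the set of means has Gaussian width $O(\sqrt{bL})$. By Sudakov's inequality [22], an $r$-separated set of $M$ points has Gaussian width $\Omega(r\sqrt{\log M})$. ∎

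We apply this to two families of sets. For $A=1,2,4,\dots$ up to $n$, and for $i\ge0$, let
$$D_A=\{x:\ A\le F(x)<2A,\ \ x=\bar q\text{ for some probability vector }q\le2L^6q_x\},$$
$$N_i=\{x:\ F(x)\ge1,\ \ \|\nabla\log F(x)\|\le2^{-i}\}.$$

**Lemma 5.2.** *Each $D_A$ has a $1$-net $Y_A\subset D_A$ of size $e^{O(\Lambda^2)}$. Each $N_i$ has an $(8\cdot2^{-i})$-net $Z_i\subset N_i$ of size $e^{O(\Lambda^2+iL)}$.*

*Proof.* A point with $F\ge1$ lies within $\sqrt{2L}$ of $P$. So each set is covered by $n$ balls of radius $\sqrt{8L}$ centered in it. We repeatedly halve the radius $r$, by taking a maximal $r/2$-separated subset of the part of the set in each ball.

Let $x,y\in D_A$ with $\|x-y\|\le r$, and let $q$ witness $x\in D_A$. Since $\bar q=x$,
$$\mathrm{KL}(q\|q_y)=\mathrm{KL}(q\|q_x)+\tfrac12\|x-y\|^2+\log\frac{F(y)}{F(x)}\le7\log L+r^2/2.$$
By Lemma 5.1, halving $r$ multiplies the number of balls by $\exp(O(L+\Lambda^2/r^2))$. The product over the $O(\log L)$ radii $r\ge1$ is $e^{O(\Lambda^2)}$.

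Let $x,y\in N_i$ with $\|x-y\|\le r$, where $r\ge8\cdot2^{-i}$. Then
$$\mathrm{KL}(q_x\|q_y)+\mathrm{KL}(q_y\|q_x)=\langle x-y,\bar q_x-\bar q_y\rangle\le5r^2/4.$$
Points of $N_i$ that are $r/2$-separated have $r/4$-separated means. So each of the $O(\log L+i)$ halvings costs a factor $e^{O(L)}$. ∎

### 5.2 The Halving Step

Apply Theorem 4.1 to $u_p=(e_p,1,\phi_1(p))/\sqrt3$.

**Lemma 5.3.** *With probability $1-O(1/n)$ the following hold.*

*(a) $|\sum_p\chi_p|\le C\Lambda$, and $|G|\le C\Lambda$ on every $Z_i$.*

*(b) For every $A$ and every $y\in Y_A$, we have $\|\nabla G\|\le C(\sqrt{F(y)}+\Lambda)$ on $B(y,2)$.*

*(c) $|G|\le CL^{11/2}$ at every critical point of every $F_t$.*

*Proof.* (a) The variables $\sum_p\chi_p$ and $G(z)$ are $O(1)$-subgaussian. This handles the sum and the net $Z_0$. Each $z\in Z_{i+1}\subset N_i$ has a parent $z'\in Z_i$ within $8\cdot2^{-i}$, and $G(z)-G(z')$ is $O(2^{-i})$-subgaussian. By a union bound, all these differences are $O(2^{-i}\sqrt{\Lambda^2+iL})$. Their sum over $i$ is $O(\Lambda)$.

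(b) Take $y=0$. Let $E(a)=(a^{\otimes k}/\sqrt{k!})_{k\ge0}$, so that $\langle E(a),E(b)\rangle=e^{\langle a,b\rangle}$. Put $w_p=K(p,0)E(p/\sqrt2)$ and $\xi=\sum_p\chi_pw_p$. Then
$$G(x)=e^{-\|x\|^2/2}\langle\xi,E(\sqrt2x)\rangle.$$
A unit directional derivative of $E$ at $a$ has squared norm at most $(1+\|a\|^2)e^{\|a\|^2}$. Hence $\|\nabla G\|\le C\|\xi\|$ on $B(0,2)$.

Let $S=\sum_pw_pw_p^{\top}$, acting on the span of the $w_p$. Its trace is $F(0)$. The block $e_p$ gives $\mathbb Ee^{\langle z,\xi\rangle}\le e^{C\langle z,Sz\rangle}$. Also, $w_p$ is the image of the feature vector $K(p,0)E(p)$ under the contraction that multiplies the $k$th component by $2^{-k/2}$. So the block $\phi_1(p)$ gives $\mathbb Ee^{\langle z,\xi\rangle}\le e^{C\|z\|^2}$.

Split $z$ according to whether the eigenvalues of $S$ exceed $1$, and apply Cauchy–Schwarz. We obtain
$$\mathbb Ee^{\langle z,\xi\rangle}\le e^{C\langle z,S'z\rangle},\qquad S'=\min(S,I),$$
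where $S'$ has norm at most $1$ and trace at most $F(0)$. Average this over $z=cg$, with $g$ standard Gaussian and $c$ a small constant. The result is $\mathbb Ee^{c^2\|\xi\|^2/2}\le e^{F(0)}$. Markov's inequality and a union bound over $e^{O(\Lambda^2)}$ points give (b).

(c) Lemma 4.1 applies to this coloring, and a union bound gives $|G|\le CL^2$ on $Y$. For $\pi=\delta_1$, the proof of Theorem 4.2 uses nothing more. ∎

*Proof of Theorem 1.3.* Let $\tau=1-L^{-6}$, and let $x$ be a critical point of $F_t$ with $t\le\tau$. We claim that $|G(x)|=O(\Lambda)$. Since $|G|\le F$, we may assume $F(x)\ge C_2\Lambda$ for a large constant $C_2$.

As $x$ is critical, it is the mean of the probability vector proportional to $(1+t\chi_p)K(p,x)$. This vector is at most $2L^6q_x$, so $x$ lies in some $D_A$. By Lemma 5.3(b),
$$\|\nabla G\|\le M:=C\big(\sqrt{F(x)}+\Lambda\big)\quad\text{on }B(x,1).$$
Since $\nabla F(x)=-t\nabla G(x)$, we get $\|\nabla\log F(x)\|\le M/F(x)\le1/16$. So some point of some $Z_i$ lies within $16M/F(x)\le1$ of $x$. By Lemma 5.3(a),
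$$|G(x)|\le C\Lambda+16M^2/F(x)=O(\Lambda).$$

Lemma 2.1 with $g=\tau G$ now deforms $F_0$ to $F_\tau$ with error $O(\Lambda)$. By Lemma 5.3(c), a second application with $g=(1-\tau)G$ deforms $F_\tau$ to $F_1$ with error $O(1)$. By (1), the step has error $O(\Lambda/n)$. Halving down to size $m$ gives total error $O(m^{-1}\sqrt{\log m\log\log m})$, and the theorem follows. ∎

## 6 Topological Estimation using the Coreset

Let $Q$ be as in Theorem 1.2, and write $X^P_r=\{\mathrm{KDE}_P\ge r\}$.

**Corollary 6.1.** *For every $K\in\mathcal K$,*
$$d_B\big(\mathrm{Dgm}(\mathrm{KDE}_P),\mathrm{Dgm}(\mathrm{KDE}_Q)\big)\le\varepsilon,\qquad d_B\big(\mathrm{Dgm}((d^K_P)^2),\mathrm{Dgm}((d^K_Q)^2)\big)\le3\varepsilon.$$
*If the inclusions $X^P_{r+2\varepsilon}\subset X^P_r\subset X^P_{r-2\varepsilon}$ induce isomorphisms in homology, then $H_*(X^P_r)$ is isomorphic to the image of $H_*(X^Q_{r+\varepsilon})\to H_*(X^Q_{r-\varepsilon})$.*

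*Proof.* Composition with $h$ does not change a diagram, so the two bounds follow from (T1), (T2) and stability. For the last claim, consider
$$h(X^P_{r+2\varepsilon})\subset X^Q_{r+\varepsilon}\subset h(X^P_r)\subset X^Q_{r-\varepsilon}\subset h(X^P_{r-2\varepsilon}).$$
In homology, the second inclusion is onto and the third is one-to-one. ∎

For the Gaussian kernel, the superlevel sets $X^P_{\sigma,r}$ also grow with the bandwidth $\sigma$. The coreset preserves this whole two-parameter filtration.

**Corollary 6.2.** *The modules $H_*(X^P_{\sigma,r})$ and $H_*(X^Q_{\sigma,r})$ are interleaved, with shift $\varepsilon$ in $r$ and no shift in $\sigma$.*

*Proof.* Let $\tilde X^P_{\sigma,r}=\{(x,s):0<s\le\sigma,\ x\in X^P_{s,r}\}$. Its projection to $X^P_{\sigma,r}$ commutes with inclusions. It is a homotopy equivalence, as one sees by pushing $s$ up to $\sigma$. By (T1) and (T3), the homeomorphism $(x,s)\mapsto(h_s(x),s)$ maps $\tilde X^P_{\sigma,r}$ into $\tilde X^Q_{\sigma,r-\varepsilon}$. Its inverse maps $\tilde X^Q_{\sigma,r}$ into $\tilde X^P_{\sigma,r-\varepsilon}$. ∎

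## 7 Lower Bounds: Kernel Distance vs. Distance to a Measure

For kernels, the example of Phillips [16] applies to diagrams as well.

**Lemma 7.1.** *For each $K\in\mathcal K$ there is a set $P\subset\mathbb R$ such that $d_B(\mathrm{Dgm}(\mathrm{KDE}_P),\mathrm{Dgm}(\mathrm{KDE}_Q))\le\varepsilon$ implies $|Q|\ge1/(3\varepsilon)$.*

*Proof.* Take $\lceil1/\varepsilon\rceil$ points so far apart that $\max\mathrm{KDE}_P\le2\varepsilon$. The maximum is the first birth in the diagram, so $1/|Q|\le\max\mathrm{KDE}_Q\le3\varepsilon$. ∎

For the distance to a measure, we show that a coreset yields a zonotope close to a ball. We then apply a theorem of Bourgain, Lindenstrauss and Milman; see also [20].

**Theorem 7.1** ([3]). *If a Minkowski sum of $m$ centered segments in $\mathbb R^k$ lies between the balls $B(0,1)$ and $B(0,1+\delta)$, then $\delta\ge c_k\,m^{-(k+2)/(2k-2)}$ for a constant $c_k>0$.*

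For a compact convex set $T$ with support function $H_T$, let
$$f_T(x)=2H_T(x)-\|x\|^2=\max_{z\in T}\big(\|z\|^2-\|x-z\|^2\big).$$
The maximum of $f_T$ is $\max_{z\in T}\|z\|^2$. For $s>0$, moving along each ray $\mathbb R_+\theta$ to the point $H_T(\theta)\theta$ shows that
$$\{f_T\ge s\}\ \simeq\ \{\theta:\|\theta\|=1,\ H_T(\theta)\ge\sqrt s\}. \tag{9}$$
Let $\mathcal D(T)$ be the superlevel diagram of $\max(f_T,0)$. Truncating at $0$ does not increase bottleneck distances.

If $Q$ consists of $m$ unit vectors, then $1-(d_Q^{\rm CCM})^2=f_{T_Q}$ for the polytope
$$T_Q=\Big\{\sum_q w_qq:\ \sum_qw_q=1,\ \ 0\le w_q\le2/m\Big\}.$$

*Proof of Theorem 1.4.* Fix $k\ge5$ with $6/(k+2)<\eta$, and put $\alpha=1/(20k)$. Constants may now depend on $k$. Let $P$ consist of $n$ unit vectors. Of these, $\alpha n$ form a subset $P_0$ of the unit sphere of $\mathbb R^k$, equidistributed as $n\to\infty$. The others are orthogonal to $\mathbb R^k$ and to each other.

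*Reduction to a zonotope.* Suppose $Q\subset P$ has $m$ points, at most half of them in $P_0$. The points outside $P_0$ can absorb any leftover weight. So the projection of $T_Q$ to $\mathbb R^k$ is
$$Z_Q=\frac2m\sum_{q\in Q\cap P_0}[0,q].$$
Write $x=(u,v)$ with $u\in\mathbb R^k$; then $f_{T_Q}(u,0)=f_{Z_Q}(u)$. Each point of $T_Q$ has a component of norm at most $b=\sqrt{2/m}$ orthogonal to $\mathbb R^k$. Thus $H_{T_Q}$ is $b$-Lipschitz in $v$, and for $t\in[0,1]$,
$$f_{T_Q}(u,tv)-f_{T_Q}(u,v)\ge(1-t)\big(\|v\|^2-2b\|v\|\big)\ge-2/m.$$
So inclusion and projection interleave the two filtrations, and
$$d_B(\mathcal D(T_Q),\mathcal D(Z_Q))\le2/m. \tag{10}$$

As $n\to\infty$, the zonotope $Z_P$ converges to a ball $B=B(0,r_0)\subset\mathbb R^k$ with $0<r_0\le\alpha$. The diagram $\mathcal D(B)$ has a class of degree $0$ born at $r_0^2$. It also has a class of degree $k-1$ born at $r_0^2$ and dying at $0$. Using (10), choose $n$ so large that $d_B(\mathcal D(T_P),\mathcal D(B))\le\varepsilon$.

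Now let $Q$ be any subset as in the theorem, and $m=|Q|$. Then $d_B(\mathcal D(T_Q),\mathcal D(B))\le2\varepsilon$.

*At most half of $Q$ lies in $P_0$.* Let $M=\max_{z\in T_Q}\|z\|$. Then $M^2\le r_0^2+2\varepsilon$, so $M\le2\alpha$ for small $\varepsilon$. For a unit vector $\theta$, let $s_q$ be the sign of $\langle\theta,q\rangle$, and let $\bar s$ be the average of the $s_q$. The uniform weights and the weights $(1+(s_q-\bar s)/2)/m$ both give points of $T_Q$. Taking their inner products with $\theta$ shows that
$$\frac1m\sum_q|\langle\theta,q\rangle|\le5M.$$
Summing over an orthonormal basis of $\mathbb R^k$ gives $|Q\cap P_0|/m\le5kM\le1/2$.

*The size $m$ tends to infinity as $\varepsilon\to0$.* Otherwise there is a sequence of such sets $Q$ with $m$ fixed and $\varepsilon\to0$. The diagram does not depend on the ambient space, so we may regard each $Q$ as $m$ unit vectors in $\mathbb R^m$. A convergent subsequence yields a polytope $T$ with $\mathcal D(T)=\mathcal D(B)$. But just below its maximum, the superlevel sets of $f_T$ are disjoint unions of balls around the farthest vertices of $T$. These have no homology in degree $k-1$, a contradiction.

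*Conclusion.* Let $\delta=2\varepsilon+2/m$, which tends to $0$. By (10), $d_B(\mathcal D(Z_Q),\mathcal D(B))\le\delta$. The class of degree $0$ gives $H_{Z_Q}^2\le r_0^2+\delta$ on the unit sphere of $\mathbb R^k$. The class of degree $k-1$ shows that, at level $s=r_0^2-2\delta$, the set in (9) has nonzero homology in degree $k-1$. That set must be the whole sphere. Hence $|H_{Z_Q}-r_0|=O(\delta)$ on the sphere.

Apply Theorem 7.1 to a multiple of $Z_Q-Z_Q$, which is a sum of at most $m$ centered segments. We obtain
$$2\varepsilon+2/m\ge c\,m^{-(k+2)/(2k-2)}.$$
Since $(k+2)/(2k-2)<1$ and $m\to\infty$, the term $2/m$ is negligible. Therefore $m\ge c'\varepsilon^{-2+6/(k+2)}\ge\varepsilon^{-2+\eta}$ for small $\varepsilon$. ∎

## 8 Future Directions

For the Gaussian kernel, a factor $\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}$ separates Theorem 1.3 from Lemma 7.1, and we have not determined the exact order. The exponent $6$ in Theorem 1.2 has not been optimized.

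The triangle and Epanechnikov kernels lie outside $\mathcal K$. Like the distance to a measure, they cut off the data sharply at some radius. It remains open whether their topological coresets have size near $1/\varepsilon$ or near $1/\varepsilon^2$.

## References

[1] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.

[2] J.-D. Boissonnat, K. Dutta. Dimensionality reduction for persistent homology with Gaussian kernels. arXiv:2301.03321.

[3] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[4] R. Bozzai, T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548.

[5] E. Carlsson, J. Carlsson. Alpha shapes in kernel density estimation. arXiv:2303.12213.

[6] F. Chazal, D. Cohen-Steiner, Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.* 11, 2011.

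[7] F. Chazal, V. de Silva, M. Glisse, S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.

[8] B. Chazelle, J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996.

[9] P. Donatini, P. Frosini. Natural pseudodistances between closed manifolds. *Forum Math.* 16, 2004.

[10] R. Dwivedi, L. Mackey. Kernel thinning. *J. Mach. Learn. Res.* 25, 2024.

[11] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 2018.

[12] C. Harshaw, F. Sävje, D. A. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119, 2024.

[13] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673.

[14] D. Lopez-Paz, K. Muandet, B. Schölkopf, I. Tolstikhin. Towards a learning theory of cause-effect inference. *ICML*, 2015.

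[15] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

[16] J. M. Phillips. ε-samples for kernels. *SODA*, 2013.

[17] J. M. Phillips, W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.* 63, 2020.

[18] J. M. Phillips, B. Wang, Y. Zheng. Geometric inference on kernel density estimates. *SoCG*, 2015. arXiv:1307.7760.

[19] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.

[20] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[21] W. M. Tai. Optimal coreset for Gaussian kernel density estimation. *SoCG*, 2022.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 2002.
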